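# Hiding a Shared Algorithm: The Limits of Secrecy as a Cure for Reputational Algorithm Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Weitzner's (2024) model, a low-skill worker overrides a superior algorithm because his manager can compare their forecasts. Hiding the algorithm restores the first-best for one worker. I determine how far this remedy goes when $N$ workers forecast the same outcome with the same algorithm and the manager sees all their forecasts. The firm may commit to any private, noisy or correlated disclosure of the algorithm's signal. Among equilibria in which high-skill workers report their own signals, the largest attainable share of the algorithm's value converges exponentially fast to $\gamma$, the share under full transparency. For signal accuracies bounded away from $1/2$ and $1$, the largest share is of order $\max\{1/N,(4\gamma/N)^{1/3},\gamma\}$ for every $N$. As the skill gap vanishes, each term is asymptotically exact in its own range. Two further bounds cover all equilibria.

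## 1 Introduction

Workers use algorithms less when they are watched. In a field experiment, Almog (2025) finds that making reliance on AI visible to an evaluator lowers both reliance and accuracy. Weitzner (2024) gives a rational account of such behavior. If only skilled workers override an algorithm, an override certifies skill, so the unskilled override it too. In his equilibrium, a low-skill worker who disagrees with the algorithm defers with probability $\gamma<1$, and the firm collects only the share $\gamma$ of the algorithm's value. In his numerical example this share is about 1.5 percent.

Weitzner points to a remedy, which is to show the algorithm's signal to the worker alone. His reservations are practical: developers need to see the output, and the firm may want to look at it.

In this paper, I show that secrecy can fail even if it is perfectly enforced. Consider analysts who forecast the same outcome and consult the same hidden model. When the model errs, those who lean on it err together. A manager who reads all the forecasts can therefore infer what the model said, and agreeing with it once again suggests low skill.

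A firm might try to block this inference. It could give access to a secret random subset of workers, personalize the recommendations, or add common noise as a decoy. I allow every such policy. For the main results I study *candid* equilibria, in which high-skill workers report their own signals, as they do in the first-best and in Weitzner's equilibrium. Let $\Gamma_N$ be the largest share of the algorithm's value attainable in this way.

I first show that Weitzner's $\gamma$ is the exact limit of what disclosure can achieve: $\Gamma_N-\gamma$ is positive but exponentially small in $N$. Even summed over the whole workforce, the gain from secrecy tends to zero.

I next determine $\Gamma_N$ for every $N$. Up to constants that depend only on how far the signal accuracies are from $1/2$ and $1$, it equals
$$\max\Big\{\frac1N,\ \Big(\frac{4\gamma}{N}\Big)^{1/3},\ \gamma\Big\}.$$
The three terms correspond to giving the algorithm to one worker, giving it to all workers while hiding it from the manager, and publishing it. As the skill gap vanishes, each policy is asymptotically optimal in its own range of $N$.

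Finally, I drop candor. If the algorithm is simply hidden, the best accuracy over all equilibria converges to the better of Weitzner's equilibrium and the algorithm alone. Under any policy and in any equilibrium, a large workforce with a small skill gap realizes only a small fraction of the potential gain from combining humans with the algorithm.

The model belongs to the literature on reputational cheap talk (Ottaviani and Sørensen, 2006). Avery and Chevalier (1999) and Levy (2004) show that experts who know their ability contradict information their evaluator observes. Here the evaluator need not observe it. In Scharfstein and Stein (1990), able managers have exogenously correlated errors, which produces herding. I use the same kind of inference, but the correlation is among the less able and is determined in equilibrium. In Effinger and Polborn (2001), experts differentiate because being the only able expert is valuable, a motive absent here. Prat (2005) studies hiding an agent's action, and Yildirim (2026) studies ratings that motivate effort by several career-concerned agents. I instead keep actions visible and design the players' information, in the spirit of Bergemann and Morris (2016). The results add a reputational cost to the costs of algorithmic monoculture identified by Kleinberg and Raghavan (2021). I know of no earlier bound on what private disclosure can achieve in this setting.

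## 2 Model Setup

There are $N$ workers and a manager. Worker $i$ privately knows his skill $\theta_i\in\{L,H\}$ and a signal $s_i\in\{0,1\}$ about a state $\omega\in\{0,1\}$. An algorithm produces one signal $a\in\{0,1\}$. The workers simultaneously report forecasts $m_i\in\{0,1\}$. The manager then observes all forecasts and the state.

### 2.1 Information Structure

The state and the skills are independent and uniform. Given these, all signals are independent, $s_i$ equals $\omega$ with probability $\upsilon_{\theta_i}$, and $a$ equals $\omega$ with probability $\alpha$.

**Assumption 1.** *For some $\eta>0$, $\ \frac12+\eta\le\upsilon_L<\alpha<\upsilon_H\le1-\eta$.*

Throughout, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line. I write
$$\varepsilon=\upsilon_H-\upsilon_L,\qquad \beta=\alpha-\upsilon_L,\qquad \bar\upsilon=\tfrac12(\upsilon_L+\upsilon_H),\qquad \sigma^2=\alpha(1-\alpha).$$

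A *disclosure policy* is a commonly known lottery over finitely many profiles $z=(z_0,z_1,\dots,z_N)$, with probabilities that depend only on $a$. Worker $i$ sees $z_i$ before forecasting, and the manager sees $z_0$. Three policies recur:

- *Transparency:* everyone sees $a$.
- *Concealment:* all workers see $a$, and the manager does not.
- *Exclusive access:* only worker 1 sees $a$.

Let $R=\{a=\omega\}$ be the event that the algorithm is right. It is independent of $(a,z)$.

### 2.2 Workers' Objective and Equilibrium Concept

Each worker maximizes the expected posterior probability that the manager assigns to his being high-skill. In equilibrium, strategies are optimal and beliefs obey Bayes' rule wherever it applies.

The firm values average accuracy, $A=\frac1N\sum_i\Pr(m_i=\omega)$. If workers report their own signals, $A=\bar\upsilon$. In the first-best, low-skill workers report $a$ instead, and accuracy is $A^{FB}=\bar\upsilon+\beta/2$. The share of the algorithm's value that the firm collects is
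$$g=\frac{A-\bar\upsilon}{\beta/2}.$$

**Definition 1.** *A strategy profile is candid if every high-skill worker always reports his own signal. $\Gamma_N$ is the supremum of $g$ over all disclosure policies and all candid equilibria.*

No symmetry is required, and low-skill strategies are unrestricted.

To calculate beliefs in a candid profile, let $W=(z,a,\omega)$, and let $y_i=(m_{-i},z_0,\omega)$ be what the manager sees besides $m_i$. Define
$$x_i=\Pr(m_i=\omega\mid\theta_i=L,W)-\upsilon_L,\qquad u_i=E[x_i\mid y_i],\qquad X=\frac1N\sum_ix_i .$$
Then $EX=\beta g$. Given $W$, the triples $(\theta_j,s_j,m_j)$ are independent and skills remain uniform. Given $y_i$, worker $i$ is therefore correct with probability $\upsilon_H$ if high-skill and $\upsilon_L+u_i$ if low-skill. Being correct rather than wrong raises his reputation by $D(u_i)$, where
$$D(u)=\frac{\upsilon_H}{2\bar\upsilon+u}-\frac{1-\upsilon_H}{2-2\bar\upsilon-u}=\frac{\varepsilon-u}{w(u)},\qquad w(u)=(2\bar\upsilon+u)(2-2\bar\upsilon-u).$$
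On the domain $[-\upsilon_L,1-\upsilon_L]$, $D$ is strictly decreasing, $\eta\le w\le1$ and $|w'|\le2$. Put $w_0=w(0)$ and $F(u)=uD(u)$.

A low-skill worker can always report his own signal, and doing so does not affect $y_i$. His equilibrium payoff exceeds the payoff from this deviation by $E[x_iD(u_i)]=EF(u_i)$. Hence every candid equilibrium satisfies
$$EF(u_i)\ge0\quad\text{for all } i.\tag{1}$$

## 3 Benchmark: Public Algorithm

Call a candid profile *simple with reliance $t$* if each low-skill worker reports $a$ when $s_i=a$, and reports $a$ with probability $t$ otherwise. Then $x_i=t(\mathbf 1_R-\upsilon_L)$ and $g=t$.

Under transparency, colleagues' forecasts add nothing to the manager's assessment, so each worker plays Weitzner's game. In a simple profile, $EF(u_i)$ equals
$$\Phi(t)=\alpha F\big(t(1-\upsilon_L)\big)+(1-\alpha)F(-t\upsilon_L).$$
Weitzner (2024, Proposition 3) shows that there is a simple equilibrium with reliance $\gamma\in(0,1)$. In the present notation, his indifference condition is $\Phi(\gamma)=0$.

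**Lemma 1.** *There are $\lambda,\Lambda>0$, depending only on $\eta$, such that $\lambda\le-F''\le\Lambda$. Moreover,*
$$\Big|F(u)-\frac{\varepsilon u-u^2}{w_0}\Big|\le C(\varepsilon+|u|)u^2.\tag{2}$$
*The positive root $\gamma$ of $\Phi$ is unique and satisfies*
$$c\varepsilon\beta\le\gamma\le C\varepsilon\beta,\qquad|\varepsilon\beta-\sigma^2\gamma|\le C\varepsilon\gamma,\qquad\gamma\le1-\eta,\qquad\Phi'(\gamma)\le-c\gamma .$$

*Proof.* See Appendix. ∎

In particular, $F(u)\le\varepsilon u/w_0-\lambda u^2/2$. By (1), every candid equilibrium under every policy satisfies
$$\frac1N\sum_iEu_i^2\le C\gamma g.\tag{3}$$
Intuitively, $u_i$ is the part of a worker's reliance that the manager can predict. The reward for accuracy compensates for only a little of it.

## 4 Hidden Algorithm

Consider concealment and a simple profile with reliance $t$. Given $(a,\omega)$, worker $i$'s colleagues are independently correct with probability
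$$q_1=\bar\upsilon+t(1-\upsilon_L)/2\ \text{ on }R,\qquad q_0=\bar\upsilon-t\upsilon_L/2\ \text{ on }R^c.$$
Let $P_1$ and $P_0$ be the corresponding laws of their $N-1$ correctness indicators, and let $P=\alpha P_1+(1-\alpha)P_0$. The manager's belief $\pi=\Pr(R\mid y_i)$ equals $\alpha P_1/P$, and
$$u_i=t(\pi-\upsilon_L),\qquad Eu_i^2=t^2(\beta^2+\operatorname{Var}\pi),\qquad\operatorname{Var}\pi=\sigma^4\sum\frac{(P_1-P_0)^2}{P}.\tag{4}$$

**Proposition 1.** *Under concealment there is exactly one simple equilibrium. Its reliance $\gamma_N$ is nonincreasing in $N$, with $\gamma_1=1$ and $\gamma_2\le C\gamma^{1/3}$.*

*Proof.* Let $\Delta_1=E[D(u_i)\mid R]$ and $\Delta_0=E[D(u_i)\mid R^c]$. When a low-skill worker disagrees with the algorithm, his gain from following it is a positive multiple of
$$K_N(t)=\alpha(1-\upsilon_L)\Delta_1-(1-\alpha)\upsilon_L\Delta_0=E\big[(\pi-\upsilon_L)D\big(t(\pi-\upsilon_L)\big)\big].$$
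The integrand is strictly decreasing in $t$ unless $\pi=\upsilon_L$. It is concave in $\pi$ because $F$ is concave.

Lowering reliance from $t$ to $t'$ garbles each colleague's indicator: keep it with probability $t'/t$, and otherwise replace it by an independent Bernoulli$(\bar\upsilon)$ draw. Dropping a colleague is also a garbling. By Jensen's inequality, $K_N(t)$ is therefore strictly decreasing in $t$ and nonincreasing in $N$. It is continuous, and $K_N(0)=\beta D(0)>0$. The only candidate is thus $\gamma_N=1$ if $K_N(1)\ge0$, and the root of $K_N$ otherwise.

It remains to check the other incentive constraints at $t=\gamma_N$. Since $D(u_i)$ decreases in $\pi=E[\mathbf 1_R\mid y_i]$, its covariance with $\mathbf 1_R$ is nonpositive, so $\Delta_0\ge\Delta_1$. Then $0\le K_N\le\beta\Delta_1$, so $\Delta_1\ge0$. A high-skill worker who disagrees with the algorithm is willing to override it, because $(1-\alpha)\upsilon_H\Delta_0\ge\alpha(1-\upsilon_H)\Delta_1$. A worker of either type who agrees with it is willing to follow it, because
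$$\alpha\upsilon_\theta\Delta_1\ge\alpha(1-\upsilon_L)\Delta_1\ge(1-\alpha)\upsilon_L\Delta_0\ge(1-\alpha)(1-\upsilon_\theta)\Delta_0 .$$

For $N=1$ we have $\pi=\alpha$ and $K_1(1)=\beta D(\beta)>0$. For $N=2$, (4) gives $Eu_i^2\ge\sigma^4t^4/2$, and (3) gives $t^3\le C\gamma$. ∎

When $\gamma$ is small, a single colleague removes most of the benefit of concealment. In Weitzner's example, $(\upsilon_L,\alpha,\upsilon_H)=(0.55,0.60,0.62)$, reliance falls from $\gamma_1=1$ to $\gamma_2\approx0.35$.

## 5 Arbitrary Disclosure

Under a general policy, the manager's inference can be complicated. The next lemma says that any gain in accuracy nevertheless leaves a trace in the aggregate $X$.

**Lemma 2.** *For every policy and candid profile there is $e\ge0$ such that*
$$E[X\mid R]=(1-\upsilon_L)g+(1-\alpha)e,\qquad E[X\mid R^c]=-\upsilon_Lg-\alpha e .$$
*If $g\ge0$ and $r=\sqrt{EX^2}/\sigma$, then $g\le r$ and $\frac1N\sum_iEx_i^2\le(1+C\varepsilon)\sigma^2r$.*

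*Proof.* See Appendix. ∎

The manager can estimate $X$ by counting correct forecasts. Given $W$, the variables
$$\xi_j=2\cdot\mathbf 1\{m_j=\omega\}-2\bar\upsilon$$
are independent, with means $x_j$ and variances $w(x_j)$.

**Proposition 2 (The Limit of Secrecy).** *For every $N\ge2$,*
$$c\gamma\exp(-CN\gamma^2)\ \le\ \gamma_N-\gamma\ \le\ \Gamma_N-\gamma\ \le\ \frac{C}{N\gamma}\exp(-cN\gamma^2).$$

*Proof.* The middle inequality holds by definition. For the upper bound, fix a policy and a candid equilibrium. I bound $F$ by a tangent line chosen from the manager's information. The choice uses sample splitting and a rounding rule in the spirit of Hodges' superefficient estimator.

*Step 1: three tangents.* Let $\ell_\phi(x)=F(\phi)+F'(\phi)(x-\phi)$, which lies above $F$. Put $u^+=\gamma(1-\upsilon_L)$, $u^-=-\gamma\upsilon_L$ and $\ell=\min\{\ell_{u^-},\ell_{u^+}\}$. These two lines cross at some $u^\circ\in(u^-,u^+)$. The slopes of the tangents at $u^-,u^\circ,u^+$ differ by at most $\Lambda\gamma$. One of $u^\pm$ is at least $\gamma/2$ away from $u^\circ$, so
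$$\ell(u^\circ)-F(u^\circ)\ge\lambda\gamma^2/8=2\Lambda\gamma\rho,\qquad\text{where }\rho=\frac{\lambda\gamma}{16\Lambda}.$$
Let $\phi(\hat x)$ equal $u^-$ if $\hat x<u^\circ-\rho$, $u^+$ if $\hat x>u^\circ+\rho$, and $u^\circ$ otherwise. In these three cases, $\ell_{\phi(\hat x)}(x)-\ell(x)$ is at most
$$\Lambda\gamma(x-u^\circ)_+,\qquad\Lambda\gamma(u^\circ-x)_+,\qquad\Lambda\gamma(|x-u^\circ|-2\rho),$$
respectively. Hence, for all real $x$ and $\hat x$,
$$\ell_{\phi(\hat x)}(x)\le\ell(x)+\Lambda\gamma\,(|\hat x-x|-\rho)_+ .\tag{5}$$

*Step 2: splitting the workforce.* Draw a uniformly random set $I$ of $\lfloor N/2\rfloor$ workers, independently of the game, and let $J$ be its complement. Let $X_I$ and $X_J$ be the averages of $x_i$ over these sets, and let $\hat x$ be the average of $\xi_j$ over $J$. For fixed $I$ and $i\in I$, $\hat x$ is a function of $y_i$. By (1),
$$0\le EF(u_i)\le E\ell_{\phi(\hat x)}(u_i)=E\ell_{\phi(\hat x)}(x_i).$$
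Averaging over $i\in I$ and over $I$, and applying (5), gives
$$0\le E\ell(X_I)+\Lambda\gamma\,E(|\hat x-X_I|-\rho)_+ .\tag{6}$$

*Step 3: bounding the two terms.* Use $\ell\le\ell_{u^+}$ on $R$ and $\ell\le\ell_{u^-}$ on $R^c$. Since $E[X_I\mid W]=X$, Lemma 2 gives
$$E\ell(X_I)\le\Phi(\gamma)+(g-\gamma)\Phi'(\gamma)+\sigma^2e\,[F'(u^+)-F'(u^-)]\le(g-\gamma)\Phi'(\gamma).$$

For the second term I use Hoeffding (1963, Theorem 2 and Section 6). The mean of $n$ independent variables, or of $n$ draws without replacement, lying in an interval of length $b$ differs from its expectation by $\tau$ or more with probability at most $2\exp(-2n\tau^2/b^2)$. Condition on $W$ and apply this to $\hat x-X_J$ (given $J$), $X_J-X$ and $X_I-X$, with thresholds $\tau/2$, $\tau/4$ and $\tau/4$. Both sets have at least $N/3$ members, so
$$\Pr(|\hat x-X_I|\ge\tau)\le6\exp(-N\tau^2/24).$$
Integrating over $\tau\ge\rho$ bounds the last expectation in (6) by $72\exp(-N\rho^2/24)/(N\rho)$. Since $\Phi'(\gamma)\le-c\gamma$, the upper bound follows.

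*Step 4: the lower bound.* Consider concealment with reliance $t$. The function $\pi\mapsto F(t(\pi-\upsilon_L))$ exceeds its chord on $[0,1]$ by at least $\lambda t^2\pi(1-\pi)/2$. Thus
$$tK_N(t)\ge\Phi(t)+\tfrac12\lambda t^2E[\pi(1-\pi)].\tag{7}$$
By Cauchy–Schwarz,
$$E[\pi(1-\pi)]=\sigma^2\sum\frac{P_0P_1}{P}\ge\sigma^2\Big(\sum\sqrt{P_0P_1}\Big)^2=\sigma^2b^{2(N-1)},$$
where now $b=\sqrt{q_0q_1}+\sqrt{(1-q_0)(1-q_1)}$. Both $q_0$ and $q_1$ lie in $[\frac14,1-\frac\eta2]$, and they differ by $t/2$. Hence $b\ge\max\{\frac14,1-Ct^2\}$, which implies $E[\pi(1-\pi)]\ge c\exp(-CNt^2)$.

By (7), $K_N(\gamma)>0$, so $\gamma_N>\gamma$. If $\gamma_N=1$ or $\gamma_N\ge2\gamma$, then $\gamma_N-\gamma\ge\eta\gamma$. Otherwise $K_N(\gamma_N)=0$, and $|\Phi'|\le C\gamma$ on $[0,\gamma_N]$ because $\Phi'$ vanishes somewhere in $(0,\gamma)$. Then (7) gives $C\gamma(\gamma_N-\gamma)\ge c\gamma^2\exp(-CN\gamma^2)$. ∎

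Proposition 2 settles the case in which $N$ is well above $\gamma^{-2}$. Since $\gamma$ can be very small, smaller workforces also matter. Let
$$M=\max\{1/N,\ (4\gamma/N)^{1/3},\ \gamma\}.$$

**Proposition 3 (Cube-Root Law).** *For every $N$, $\ cM\le\Gamma_N\le CM$. Moreover, let $N$ and the parameters vary with $\eta$ fixed and $\varepsilon\to0$.*

*(a) If $N^2\gamma\to0$, then $\Gamma_N\sim1/N$, the share under exclusive access.*

*(b) If $N^2\gamma\to\infty$ and $N\gamma^2\to0$, then $\Gamma_N\sim\gamma_N\sim(4\gamma/N)^{1/3}$.*

*(c) If $N\gamma^2\to\infty$, then $\Gamma_N\sim\gamma$, the share under transparency.*

*Proof.* Part (c) follows from Proposition 2.

*Upper bounds.* Fix a policy and a candid equilibrium with $g>0$. Let $r$ be as in Lemma 2, and let $k=1+C\varepsilon$ be the factor appearing there. If $r\le k/N$, all the upper bounds hold because $g\le r$. Suppose therefore that $r>k/N$.

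Let $T_i=\frac1N\sum_{j\ne i}\xi_j$, which is a function of $y_i$ with $|T_i|\le2$. Below, expectations without a subscript also average over $i$. We have $E[u_iT_i]=E[x_iT_i]=E[x_i(X-x_i/N)]$, so Lemma 2 gives
$$E[uT]=EX^2-\frac{Ex^2}{N}\ge\sigma^2r\,(r-k/N).\tag{8}$$
The function $w$ is concave, and decreasing for positive arguments, so $Ew(x)\le w(\beta g)\le w_0$. Therefore
$$ET^2\le E(X-x/N)^2+\frac{w_0}N\le\sigma^2r^2+\frac{k\sigma^2r}{N^2}+\frac{w_0}N\le r^2+\frac{w_0}N.\tag{9}$$
By (3), $Eu^2\le C\gamma r$. Cauchy–Schwarz applied to (8) now yields
$$r(r-k/N)^2\le C\gamma\,(r^2+1/N).\tag{10}$$
Either $r\le2k/N$ or $r^3\le C\gamma(r^2+1/N)$. In both cases $g\le r\le CM$.

In case (a), eventually $1/N<r\le C/N$. Then (10) gives $(Nr-k)^2\le CN^2\gamma\to0$, so $g\le(1+o(1))/N$.

In case (b), eventually $M=(4\gamma/N)^{1/3}$, with $NM\to\infty$, $NM^2\to0$ and $N\gamma M\to0$. Hence $ET^2\le(w_0+o(1))/N$ and $Eu^2=o(1/N)$, uniformly over policies and candid equilibria. Since $w(u)\le w_0+2|u|$,
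$$E[w(u)T^2]\le w_0ET^2+4\sqrt{Eu^2\,ET^2}\le(1+o(1))\,w_0^2/N .$$
By (1), (3) and Lemma 1,
$$E\frac{u^2}{w(u)}\le\varepsilon E\frac{u}{w(u)}\le\frac{\varepsilon\beta g}{w_0}+C\varepsilon Eu^2\le(1+o(1))\frac{\sigma^2\gamma r}{w_0}.$$
By Cauchy–Schwarz, the product of these two bounds is at least $(E[uT])^2$. Using (8) and $w_0\sim4\sigma^2$, we obtain $r(r-k/N)^2\le(1+o(1))4\gamma/N$. Thus $g\le k/N+(1+o(1))M=(1+o(1))M$.

*Lower bounds.* Transparency gives $\Gamma_N\ge\gamma$. Under exclusive access, let worker 1 play the first-best and let the others report their signals. Then $u_1=\beta$ and $u_j=0$ for $j>1$. Each worker faces a constant positive reward for being correct and is maximizing his accuracy. This is an equilibrium with $g=1/N$.

Under concealment, let $t=\gamma_N$. If $t<1$, then $EF(u_i)=0$, so (2) and (4) give
$$\varepsilon\beta\le\big(1+C(\varepsilon+t)\big)\,t\,(\beta^2+\operatorname{Var}\pi).\tag{11}$$
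Convexity gives $1/P\le\alpha/P_1+(1-\alpha)/P_0$. For $j=0,1$, independence gives
$$\sum\frac{(P_1-P_0)^2}{P_j}=\Big(1+\frac{t^2}{4q_j(1-q_j)}\Big)^{N-1}-1 .$$
Together with (4) and $\operatorname{Var}\pi\le1$, these imply $\operatorname{Var}\pi\le CNt^2$. Since $\beta^2\le\varepsilon\beta$, (11) shows that either $t\ge c$ or $Nt^3\ge c\gamma$. In all cases, including $t=1$, we have $t\ge c(\gamma/N)^{1/3}$. Hence $\Gamma_N\ge cM$.

In case (b), the upper bound gives $t\to0$ and $Nt^2\to0$, so $q_j(1-q_j)\sim\sigma^2$. The same formulas give $\operatorname{Var}\pi\le(1+o(1))\sigma^2Nt^2/4$. Since $\varepsilon\beta\sim\sigma^2\gamma$, (11) yields $t^3\ge(1-o(1))4\gamma/N$. ∎

Intuitively, each colleague's forecast carries information of order $t^2$ about the algorithm's signal, so the manager holds information of order $Nt^2$. Agreement with the algorithm is evidence of strength $t$ against the worker. Following the algorithm thus costs reputation of order $Nt^3$, while its extra accuracy earns reputation of order $\gamma$. The two balance at the cube root. Part (b) shows that no secret rationing, personalization or decoy improves even the leading constant.

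## 6 Other Equilibria

Candor is a real restriction. Under concealment, for example, it is an equilibrium for everyone to report $a$ and for the manager never to update, which gives accuracy $\alpha$. The next result shows that in a large firm this is the only benchmark that needs to be added.

**Proposition 4.** *Fix the parameters. Under concealment, the supremum of $A$ over all equilibria converges to $\max\{\alpha,\ \bar\upsilon+\beta\gamma/2\}$ as $N\to\infty$.*

*Proof.* See Appendix. ∎

The last result restricts neither the policy nor the equilibrium. Let $A_0=\max\{\alpha,\bar\upsilon\}$ be the accuracy from using the algorithm alone or the workers alone, whichever is better.

**Proposition 5.** *Under every disclosure policy and in every equilibrium,*
$$A-A_0\le C\big(\varepsilon+N^{-1/2}\big)\big(A^{FB}-A_0\big).$$

*Proof.* See Appendix. ∎

By contrast, a single worker with a hidden algorithm attains $A^{FB}$ however small $\varepsilon$ is. I do not claim that the rate in Proposition 5 is tight.

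## 7 Labor Market Implications

First, secrecy cannot repay a fixed cost in a large firm. By Proposition 2, the expected number of additional correct forecasts from any policy, in a candid equilibrium and relative to transparency, is at most
$$\tfrac12N\beta(\Gamma_N-\gamma)\le(C/\varepsilon)\exp(-cN\gamma^2),$$
which tends to zero as $N$ grows.

Second, pilots can mislead. In Weitzner's example, one worker with a hidden algorithm has accuracy $0.61$ and beats the algorithm's $0.60$. With two workers, accuracy in the simple equilibrium is about $0.594$, so the algorithm alone is already better.

Third, independent tools can be worth more than an accurate one. Suppose each worker instead has his own hidden algorithm, with independent errors and accuracy $\alpha'\in(\upsilon_L,\upsilon_H)$. If low-skill workers follow these algorithms, the reward for being correct is the constant $D(\alpha'-\upsilon_L)>0$, so efficient use is an equilibrium. For large $N$, it beats every candid equilibrium with the shared algorithm whenever $\alpha'>\upsilon_L+\gamma\beta$. In the example, independent tools of accuracy $0.551$ suffice against a shared tool of accuracy $0.60$.

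## 8 Model Discussion and Applications

I evaluate forecasts one at a time. This fits settings in which each forecast governs its own decision, such as portfolio managers taking positions on the same market. A firm that needed only one decision could pool the forecasts, which is a different problem.

The relevant $N$ is the number of the algorithm's users whose forecasts the evaluator can read. They need not share an employer, so $N$ may be large for analysts who publish their forecasts and use a common vendor's model.

The firm controls only information about the algorithm. The bounds do not cover transfers, confidential reports to a mediator, or concealment of the forecasts themselves. This last distinction suggests a test. In Almog's (2025) control group, the evaluator sees only accuracy scores. The model suggests that showing her many workers' answers to the same questions could reduce reliance even if the AI's recommendations stay hidden.

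## 9 Conclusion

Reputational algorithm aversion does not require the manager to observe the algorithm, because its users' forecasts reveal it. As long as high-skill workers report their own signals, no disclosure policy lets a large firm do appreciably better than Weitzner's equilibrium with a public algorithm. Within that class of equilibria, a better outcome requires changing something else, such as how many people share the tool, who sees their forecasts, or how they are paid.

## Appendix: Additional Proofs

**Proof of Lemma 1.** Differentiation gives
$$-F''(u)=\frac{4\bar\upsilon\,\upsilon_H}{(2\bar\upsilon+u)^3}+\frac{4(1-\bar\upsilon)(1-\upsilon_H)}{(2-2\bar\upsilon-u)^3}.$$
Both bases in the denominators lie in $[\eta,2]$, which gives $\lambda$ and $\Lambda$. Inequality (2) follows from $F(u)=(\varepsilon u-u^2)/w(u)$ and $|1/w(u)-1/w_0|\le2|u|/\eta^2$.

Next, $\Phi(0)=0$, $\Phi'(0)=\varepsilon\beta/w_0$ and $c\le-\Phi''\le C$. Also $\Phi(1)<0$, because $F$ is negative outside $[0,\varepsilon]$. Hence the positive root is unique, $c\varepsilon\beta\le\gamma\le C\varepsilon\beta$, and $\Phi'(\gamma)\le-c\gamma$.

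Applying (2) to $\Phi(\gamma)=0$ gives $|\varepsilon\beta-(\sigma^2+\beta^2)\gamma|\le C(\varepsilon+\gamma)\gamma$, and so $|\varepsilon\beta-\sigma^2\gamma|\le C\varepsilon\gamma$. Finally, $\Phi(\gamma)=0$ requires $F(\gamma(1-\upsilon_L))>0$, so $\gamma<\varepsilon/(1-\upsilon_L)\le1-\eta$. ∎

The remaining proofs use the following notation. Given $(a,z)$, let $G_i^\theta$ be the probability that worker $i$ of type $\theta$ reports $a$ when $s_i\ne a$. Let $B_i^\theta$ be the probability that he reports $1-a$ when $s_i=a$. These are defined whether or not he knows $a$. His probability of being correct given $W$ is
$$p_i^\theta=\begin{cases}\upsilon_\theta+(1-\upsilon_\theta)G_i^\theta-\upsilon_\theta B_i^\theta&\text{on }R,\\ \upsilon_\theta-\upsilon_\theta G_i^\theta+(1-\upsilon_\theta)B_i^\theta&\text{on }R^c.\end{cases}\tag{A1}$$
Let $G^\theta$ and $B^\theta$ be the expectations of $G_i^\theta$ and $B_i^\theta$, averaged over workers. Since $R$ is independent of $(a,z)$,
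$$2(A-\bar\upsilon)=\sum_\theta\big[(\alpha-\upsilon_\theta)G^\theta-(\alpha+\upsilon_\theta-1)B^\theta\big].\tag{A2}$$

**Proof of Lemma 2.** Here $G^H=B^H=0$. Put $e=(2\upsilon_L-1)B^L/\beta\ge0$. By (A2), $G^L-B^L=g+e$. By (A1), this also equals $E[X\mid R]-E[X\mid R^c]$. Together with $EX=\beta g$, this gives the two conditional means.

Suppose $g\ge0$. The variance of $E[X\mid\mathbf 1_R]$ is $\sigma^2(g+e)^2$, so $g+e\le r$. It follows that $B^L\le C\varepsilon r$ and $G^L\le(1+C\varepsilon)r$. By (A1), $x_i$ is a difference of two nonnegative terms, so $x_i^2\le(\mathbf 1_R-\upsilon_L)^2G_i^L+B_i^L$. Therefore
$$\frac1N\sum_iEx_i^2\le(\sigma^2+\beta^2)G^L+B^L\le(1+C\varepsilon)\sigma^2r.\qquad∎$$

**Proof of Proposition 4.** Call the claimed limit $A^*$. The simple equilibrium and the equilibrium in which everyone reports $a$ give the lower bound. For the upper bound, suppose that a sequence of equilibria with $N\to\infty$ has $A\ge A^*+2\zeta$ for some $\zeta>0$. At least $\zeta N$ workers then have individual accuracy $A_j\ge A^*+\zeta$. Call them accurate.

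*Accurate workers reveal the algorithm.* Fix a state $\omega$ and let
$$d_j=\Pr(m_j=\omega\mid R,\omega)-\Pr(m_j=\omega\mid R^c,\omega).$$
Both $d_j$ and $A_j-\bar\upsilon$ are linear in the worker's probabilities of departing from his signal. Fix a type with precision $\upsilon$ and a value of $a$. Departing toward $a$ changes $A_j$ at rate $(\alpha-\upsilon)/4$ and raises $d_j$ at rate at least $(1-\upsilon)/2$. Departing away from $a$ lowers $A_j$ at rate $(\alpha+\upsilon-1)/4$ and lowers $d_j$ at rate at most $\upsilon/2$. The inequalities
$$\alpha-\upsilon\le(2\alpha-1)(1-\upsilon),\qquad\alpha+\upsilon-1\ge(2\alpha-1)\upsilon$$
both reduce to $(1-\alpha)(2\upsilon-1)\ge0$. Hence $A_j-\bar\upsilon\le(\alpha-\frac12)d_j$, and accurate workers have $d_j\ge2\zeta$ in both states.

Pick one accurate worker $i$ from each equilibrium. Forecasts are independent given $(a,\omega)$. By Chebyshev's inequality, the number of correct forecasts among the other accurate workers, together with $\omega$, identifies $a$ with probability tending to one. So the posterior on $a$ given $y_i$ converges in probability to the truth.

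*Passing to the limit.* Take a subsequence along which worker $i$'s strategy converges. For some value of $a$, say $a=1$, the limit strategy has conditional accuracy at least $A^*+\zeta>\alpha$. It must therefore use both forecasts when $a=1$, and it does so in both states because signals have full support. The denominators in Bayes' rule thus have positive limits. Given $a=1$ and either state, the reputation attached to each forecast converges in probability to its value when $a=1$ is public. By bounded convergence, the limit strategy is an equilibrium of the one-worker game with $a=1$ public.

*Equilibria of the public game.* Let $h_\omega$ and $l_\omega$ be the two types' probabilities of being correct in state $\omega$. The reward $Q_\omega$ for being correct in that state has the sign of $h_\omega-l_\omega$. A worker who assigns probability $p\in(0,1)$ to state 1 gains $pQ_1-(1-p)Q_0$ by reporting 1. Since both forecasts are used, the rewards are either both positive or both nonpositive.

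If they are nonpositive, the high type is no more accurate than the low type, whose accuracy is at most $\alpha$. This is a contradiction.

If they are positive, the gain strictly increases along the order $(H,0),(L,0),(L,1),(H,1)$ of skill–signal pairs. If $(H,0)$ ever reported 1, the low type would always report 1, giving $l_1=1$ and $Q_1\le0$. Likewise $(H,1)$ never reports 0. So the limit strategy is candid. Extend it symmetrically to $a=0$ and let any number of workers play it under transparency. This gives candid equilibria with $g\ge\gamma+2\zeta/\beta$ for every $N$, contradicting Proposition 2. ∎

**Proof of Proposition 5.** Put $\mu=\min\{\beta,\varepsilon-\beta\}=2(A^{FB}-A_0)$ and $\delta=G^L-G^H$. Treating $\alpha\le\bar\upsilon$ and $\alpha\ge\bar\upsilon$ separately in (A2) gives
$$2(A-A_0)\le\mu\delta-2\eta(B^L+B^H).$$
We may assume $A>A_0$. Then $\delta>0$ and $B^L+B^H\le C\varepsilon$. It suffices to prove $\delta\le C(\varepsilon+N^{-1/2})$, and we may take $N\ge2$.

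*The two types must look alike.* Given $y_i$, let $h$ and $l$ be the probabilities that worker $i$ is correct if high-skill and low-skill. Let $q$ be this probability for a low-skill worker who uses the high type's strategy. Let $f_1$ and $f_0$ be the probabilities, given $y_i$, that this strategy yields a correct forecast from a correct and an incorrect signal. Then
$$h=\upsilon_Hf_1+(1-\upsilon_H)f_0,\qquad h-q=\varepsilon(f_1-f_0).$$
Put $v=(h+l)(2-h-l)\le1$. We have $v\ge\min\{h,1-h\}\ge\eta|f_1-f_0|$, so $|h-q|\le\varepsilon v/\eta$.

When $v>0$, the reward for being correct is $(h-l)/v$. When $v=0$, we have $h=l=q$, imitation changes nothing, and I read the ratios below as zero. The low type's incentive constraint is $E[(l-q)(h-l)/v]\ge0$. Hence
$$(E|h-l|)^2\le E\frac{(h-l)^2}{v}\le E\frac{(h-q)(h-l)}{v}\le\frac\varepsilon\eta E|h-l|,$$
and so $E|h-l|\le\varepsilon/\eta$.

*A test that tells them apart.* Take $I$, $J$ and $\hat x$ as in the proof of Proposition 2. Let $\psi=1$ if $\hat x\ge0$ and $\psi=-1$ otherwise. Put $\kappa=\mathbf 1_R-\upsilon_L$ and
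$$Y=\frac{\kappa}{|I|}\sum_{i\in I}(G_i^L+G_i^H),\qquad Z=\frac{\kappa}{|I|}\sum_{i\in I}(G_i^L-G_i^H).$$
By (A1), $|p_i^\theta-\upsilon_L-\kappa G_i^\theta|\le\varepsilon+B_i^\theta$. Also $E[\xi_i\mid W]=p_i^L+p_i^H-2\bar\upsilon$. The same three applications of Hoeffding's inequality, now with intervals of length 2, therefore give
$$E|\hat x-Y|\le C(\varepsilon+N^{-1/2}).$$

For fixed $I$ and $i\in I$, $\psi$ is a function of $y_i$, so $E[\psi(p_i^L-p_i^H)]=E[\psi(l-h)]\le\varepsilon/\eta$. Averaging gives $E[\psi Z]\le C\varepsilon$.

Whenever $\psi\ne\operatorname{sign}\kappa$, the numbers $\hat x$ and $Y$ have weakly opposite signs, so $|Z|\le|Y|\le|\hat x-Y|$. Since $\kappa$ is independent of $(a,z,I)$ and $|\kappa|\ge\eta$,
$$\eta\delta\le\delta\,E|\kappa|=E[Z\operatorname{sign}\kappa]\le E[\psi Z]+2E|\hat x-Y|\le C(\varepsilon+N^{-1/2}).\qquad∎$$
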